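\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Vol}{Volume}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{AN ELEMENTARY CONVERGENCE PROOF FOR A LINEAR ITERATIVE UNFOLDING METHOD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolding is the recovery of a probability density from its image under a known
smearing. L\'aszl\'o showed that a certain linear iteration recovers any
square-integrable density, up to the component which the smearing annihilates,
provided that one explicit integral of the response function is bounded. His
proof rests on the Riesz--Thorin theorem and on the spectral theorem. We prove
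the same result, with one hypothesis fewer, from three elementary inequalities.
The first shows that the iteration is defined, the second that its error
decreases, and the third that the error tends to zero. Only the Fubini--Tonelli
theorem and the basic properties of adjoints and orthogonal projections are used.
Spectral theory is removed from the accompanying error estimates as well.
\end{abstract}

\section{Introduction}

A detector of finite resolution does not record the probability density function
(\textit{pdf}) $f$ of the quantity under study. It records the smeared pdf
$g(y)=\int\rho(y|x)f(x)\dd x$, where the response function $\rho$ describes the
apparatus. The passage from $g$ back to $f$, known as unfolding, is in general
discontinuous. One therefore works with a sequence of approximations, and has to
show that for exact data the sequence has the right limit.

In \cite{laszlo2012} L\'aszl\'o proposed for this purpose a Landweber iteration
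\cite{landweber1951} whose step length is given by an explicit integral of
$\rho$. The main result of \cite{laszlo2014}, Theorem~3.2 there, is that this
iteration converges monotonically in $L^2$, and also in the average over each
histogram bin. The folding operator need not be compact. Its boundedness in $L^2$
is obtained in \cite{laszlo2014} by Riesz--Thorin interpolation between an $L^1$
and an $L^\infty$ estimate. Once boundedness is known, the literature offers
three main routes to convergence.
\begin{enumerate}[(i)]
\item The error is written as an integral against a projection valued measure,
and dominated convergence is applied. This is the route of \cite{laszlo2014}. The
textbook treatment of Landweber iteration \cite[Section~6.1]{engl1996} is also
spectral.
\item The iterates are shown to form a Cauchy sequence, whose limit is identified
afterwards. Examples are von Neumann's proof for alternating projections
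\cite{neumann1950}, and the proof of Hanke, Neubauer and Scherzer
\cite{hanke1995} for Landweber iteration.
\item One shows that consecutive iterates approach each other for every starting
point, deduces convergence for a dense set of starting points, and compares the
given orbit with these. This is the method of Kakutani and Halperin
\cite{halperin1962,netyanun2006}. A recent version is due to Bartz, Bauschke and
Gao \cite[Theorem~2.3]{bartz2025}, who take the first step from Reich
\cite{reich1979}. Thao \cite[Section~4.1]{thao2025} applies their theorem to
Landweber iteration, and so avoids spectral theory.
\end{enumerate}

The proof below is more direct. The inequality which gives the monotonicity of
the error also shows that the \emph{folded} error tends to zero. A single further
inequality bounds the error after $n$ steps in terms of the folded error after
$2n$ steps, and this ends the proof. No limit element has to be constructed or
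identified, and no second orbit is considered.

The individual devices are classical. Inequality (\ref{schur}) is Schur's test
\cite{schur1911}, and (\ref{descent}) is the usual monotonicity estimate for
Landweber iteration, compare \cite{hanke1995}. In (\ref{doubling}), moving powers
of a self-adjoint operator across the inner product is von Neumann's idea from
route (ii), while approximation from the range of an operator is familiar from
route (iii) and from the mean ergodic theorem. Our contribution is only to use
these two in the same line, which makes the rest of both routes unnecessary.

Section~\ref{folding} fixes the notation and lists the facts taken for granted.
Section~\ref{method} contains the convergence proof and its consequences for
error propagation. Section~\ref{measures} treats measures and the discrete case,
and Section~\ref{conclusions} compares the proof with the earlier ones.

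\section{Folding operators and mathematical prerequisites}
\label{folding}

Throughout, $X$ and $Y$ are finite dimensional real vector spaces with Lebesgue
measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the
complex Hilbert spaces $L^2(X)$ and $L^2(Y)$, the inner product being
conjugate-linear in its first argument.

\begin{definition}
A response function is a measurable function $\rho(y|x)\geq0$ on $Y\times X$ with
$\int\rho(y|x)\dd y=1$ for every $x$. The folding operator and its transpose are
\[
(A_\rho h)(y):=\int\rho(y|x)\,h(x)\dd x,\qquad
(A_\rho^Tk)(x):=\int\rho(y|x)\,k(y)\dd y,
\]
defined whenever the integrals converge absolutely almost everywhere. We put
\[
K_\rho:=\sup_{x\in X}\iint\rho(y|x)\,\rho(y|z)\dd y\dd z .
\]
\end{definition}

One has $K_\rho>0$. Otherwise integration over $x$ would give
$\int(\int\rho(y|x)\dd x)^2\dd y=0$, and $\rho$ would vanish almost everywhere.

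\begin{remark}
\label{tools}
Besides the Fubini--Tonelli theorem and the Cauchy--Schwarz inequality, we need
two facts about a bounded operator $B$ between Hilbert spaces.
\begin{enumerate}[(i)]
\item It has an adjoint $B^*$, and $\|B^*\|=\|B\|$.
\item A vector orthogonal to $\Ker B$ lies in the closure of $\Ran B^*$. Indeed,
$\Ker B=(\Ran B^*)^\perp$ by the definition of the adjoint, and
$M^{\perp\perp}=\overline M$ for every linear subspace $M$.
\end{enumerate}
\end{remark}

\section{The linear iterative unfolding method}
\label{method}

\subsection{The approximating sequence}

Given $g=A_\rho f$, the iteration of \cite{laszlo2012,laszlo2014} is
\begin{equation}
f_0:=K_\rho^{-1}A_\rho^Tg,\qquad
f_{N+1}:=f_N+\left(f_0-K_\rho^{-1}A_\rho^TA_\rho f_N\right)
\qquad(N\in\mathbb N_0).
\label{iteration}
\end{equation}

\subsection{Convergence}

The next statement contains \cite[Theorem~3.2]{laszlo2014}.

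\begin{theorem}[Convergence]
\label{convergence}
Suppose that $K_\rho<\infty$. Then $A_\rho$ is a bounded operator from $L^2(X)$
to $L^2(Y)$, with adjoint $A_\rho^T$. Let $P$ be the orthogonal projection onto
its kernel in $L^2(X)$. For every $f\in L^2(X)$, the iterates (\ref{iteration})
with $g=A_\rho f$ have the following properties.
\begin{enumerate}[(i)]
\item If $U\subset X$ is measurable and $0<\Vol(U)<\infty$, then
\[
\lim_{N\to\infty}\frac1{\Vol(U)}\int_U(f-Pf-f_N)(x)\dd x=0 .
\]
\item The norms $\|f-Pf-f_N\|$ are non-increasing in $N$ and tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The iteration is defined.} Let $h\in L^2(X)$. By Tonelli's theorem, the
inequality $|h(x)h(z)|\leq\frac12|h(x)|^2+\frac12|h(z)|^2$ and the symmetry
between $x$ and $z$,
\begin{equation}
\begin{split}
\int(A_\rho|h|)^2\dd y
&=\iiint\rho(y|x)\rho(y|z)\,|h(x)h(z)|\dd y\dd z\dd x\\
&\leq\iiint\rho(y|x)\rho(y|z)\,|h(x)|^2\dd y\dd z\dd x
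\;\leq\;K_\rho\|h\|^2 .
\end{split}
\label{schur}
\end{equation}
Thus $B:=K_\rho^{-1/2}A_\rho$ maps $L^2(X)$ to $L^2(Y)$ with $\|B\|\leq1$. For
$k\in L^2(Y)$, (\ref{schur}) also makes $k(y)\rho(y|x)h(x)$ integrable. Fubini's
theorem then gives $\langle k,A_\rho h\rangle=\int\overline{A_\rho^Tk}\;h\dd x$
for all $h\in L^2(X)$, so $A_\rho^T$ is the adjoint of $A_\rho$.

\emph{The error decreases.} Put $u:=f-Pf$, $T:=I-B^*B$ and $r_n:=T^nu$. Since
$f_0=B^*Bf=B^*Bu$, the iteration reads $u-f_0=Tu$ and $u-f_{N+1}=T(u-f_N)$. The
error $f-Pf-f_N$ is therefore $r_{N+1}$. As $\|B^*\|\leq1$,
\begin{equation}
\|r_{n+1}\|^2=\|r_n\|^2-2\|Br_n\|^2+\|B^*Br_n\|^2\leq\|r_n\|^2-\|Br_n\|^2 .
\label{descent}
\end{equation}
Hence $\|r_n\|^2$ is non-increasing and has a limit, and consequently $Br_n\to0$.

\emph{The error tends to zero.} Since $T$ is self-adjoint, for every
$k\in L^2(Y)$ we have
\begin{equation}
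\begin{split}
\|r_n\|^2=\langle u,r_{2n}\rangle
&=\langle u-B^*k,r_{2n}\rangle+\langle k,Br_{2n}\rangle\\
&\leq\|u-B^*k\|\,\|u\|+\|k\|\,\|Br_{2n}\| .
\end{split}
\label{doubling}
\end{equation}
So $\lim_n\|r_n\|^2\leq\|u\|\inf_k\|u-B^*k\|$. The infimum is zero by
Remark~\ref{tools}~(ii), because $u\perp\Ker B$. This proves (ii). By
Cauchy--Schwarz, the average in (i) has modulus at most
$\Vol(U)^{-1/2}\|r_{N+1}\|$, which proves (i).
\end{proof}

\begin{remark}
We compare the statement with that of \cite{laszlo2014}.
\begin{enumerate}[(i)]
\item There, $\rho(\cdot|x)$ is also assumed to be square-integrable for every
$x$, so that $A_\rho^Tk$ exists at every point. This is not needed. Taking for
$h$ the indicator functions of balls in the first step shows that $A_\rho^Tk$
exists almost everywhere.
\item The function $f$ need not be a pdf, and $U$ need not be compact.
\item The normalization of $\rho$ served only to exclude $K_\rho=0$.
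Inefficiencies, meaning $\int\rho(y|x)\dd y\leq1$, are thus allowed whenever
$\rho$ is not almost everywhere zero.
\end{enumerate}
\end{remark}

\subsection{Approximation error}

The error estimates of \cite{laszlo2014} are also derived there from the spectral
representation. Self-adjointness of $T$ is enough for them. With $U$ as above,
let $\xi:=\chi_U/\Vol(U)$, so that $\langle\xi,h\rangle$ is the average of $h$
over $U$. Let $\xi_N$ be the $N$-th iterate (\ref{iteration}) for the data
$g=A_\rho\xi$.\footnote{Thus $\xi_0=K_\rho^{-1}A_\rho^TA_\rho\xi$. The factor
$A_\rho$ is missing from the starting value printed in
\cite[Theorem~3.3~(iii)]{laszlo2014}, but the proof there uses the present
definition.} The two choices of $\Pi$ below give all five assertions of
\cite[Theorem~3.3]{laszlo2014}.

\begin{theorem}[Approximation error]
\label{approximation}
In the setting of Theorem~\ref{convergence}, let $\Pi$ be either $P$ or $0$. Then
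\[
\langle\xi,\,f-\Pi f-f_N\rangle=\langle\xi-\Pi\xi-\xi_N,\,f-\Pi f\rangle ,
\]
and the modulus of this number is at most each of
\[
\Vol(U)^{-1/2}\,\|f-\Pi f-f_N\|
\qquad\text{and}\qquad
\|\xi-\Pi\xi-\xi_N\|\,\|f-\Pi f\| .
\]
\end{theorem}

\begin{proof}
Since $TP=P$, we have $T^{N+1}f=Pf+r_{N+1}=f-f_N$, and likewise
$T^{N+1}\xi=\xi-\xi_N$. The operator $R:=T^{N+1}-\Pi$ is self-adjoint and
$R\Pi=0$. Hence $\langle\xi,Rf\rangle=\langle R\xi,f-\Pi f\rangle$, which is the
asserted identity. The bounds follow by applying Cauchy--Schwarz to its two
sides.
\end{proof}

\subsection{Statistical and systematic errors}

From $f_{N+1}=f_0+Tf_N$ we get $f_N=S_NK_\rho^{-1}A_\rho^Tg$, where
$S_N:=\sum_{n=0}^NT^n$ is self-adjoint. The propagation of statistical errors in
\cite[Theorem~3.4]{laszlo2014} uses only this linear dependence on $g$, and needs
no simplification.

For systematic errors, let a distortion $\delta g$ of the data, with
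$A_\rho^T\delta g\in L^2(X)$, change $f_N$ by $\delta f_N$. The proof of
\cite[Theorem~3.5]{laszlo2014} uses the spectral theorem only to reach the bound
\[
|\langle\xi,\delta f_N\rangle|
=|\langle S_N\xi,K_\rho^{-1}A_\rho^T\delta g\rangle|
\leq\|S_N\xi\|\,\|K_\rho^{-1}A_\rho^T\delta g\| ,
\]
which, written in this way, is the Cauchy--Schwarz inequality. It uses
interpolation only to bound the norm of $K_\rho^{-1}A_\rho^TA_{s\rho}$, where
$s\rho\geq0$ majorizes the error of the response function. That operator has a
non-negative integral kernel, and (\ref{schur}) with this kernel in place of
$\rho$ gives the same bound.

\section{Probability measures and the discrete case}
\label{measures}

Lebesgue measure entered the proofs only through the Fubini--Tonelli theorem and
exhaustion by sets of finite measure. Theorems~\ref{convergence}
and~\ref{approximation} therefore hold, with the same proofs, for any two
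$\sigma$-finite measure spaces $X$ and $Y$.

\begin{remark}
Two choices correspond to Sections~4 and~5 of \cite{laszlo2014}.
\begin{enumerate}[(i)]
\item Suppose that the response is a Markov kernel $Q$ from $X$ to $Y$, and that
the unknown distribution is $f\mu$, with $\mu$ $\sigma$-finite and
$f\in L^2(\mu)$. Convolving the observed distribution with a pdf $\eta$ gives a
folding with response function $\rho(\cdot|x)=\eta\star Q(\cdot|x)$. The theorems
apply on $(X,\mu)$ as soon as $K_\rho$, computed with $\mu$, is finite.
\item With counting measures on finite sets, $A_\rho$ is a matrix and $K_\rho$ is
the largest row sum of $A_\rho^TA_\rho$. The iterates converge entrywise, and
monotonically in the Euclidean norm.
\end{enumerate}
\end{remark}

\section{Concluding remarks}
\label{conclusions}

L\'aszl\'o's convergence theorem follows from the inequalities (\ref{schur}),
(\ref{descent}) and (\ref{doubling}). The first two establish that the iteration
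is defined and that its error is monotone, which any proof of the theorem has to
show. Convergence itself costs only the third.

Compared with \cite{laszlo2014}, the proof dispenses with interpolation, the
spectral theorem, complex measures and dominated convergence. Compared with the
proof obtainable from \cite{thao2025,bartz2025}, it dispenses with the
reformulation as a Krasnosel'ski\u{\i}--Mann iteration, the formula for the norm
of a self-adjoint operator in terms of its quadratic form, and Reich's theorem.
The saving is smaller against the classical routes, if these are rewritten for
the present operator and started from (\ref{schur}) and (\ref{descent}). Route
(ii) then still needs a Cauchy estimate and the identification of the limit.
Route (iii) still needs the identity $\Ker B^*B=\Ker B$, convergence along
auxiliary orbits starting in $\Ran(I-T)$, and a comparison with those orbits. In
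both cases (\ref{doubling}) takes the place of these steps.

\end{document}
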